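# Implementable Risk Assessments in Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which distributions of risk assessments a sender can induce when the receiver summarizes her posterior about a real-valued state by a nonlinear statistic. The answer is known for means and for quantiles, and Kolotilin and Wolitzky (2024) ask whether it has a useful analogue for statistics between the two. We show that, for every continuous monotone statistic, implementability splits into two one-sided problems. For mixture-averse statistics we then give a one-pass greedy construction, the curtain. It solves the one-sided problem for all priors if and only if four explicit inequalities on two-point lotteries hold. These results characterize implementability for the statistics of Kolotilin and Wolitzky under log-concave noise. For spectral risk measures, we solve the opposite one-sided problem in closed form and determine exactly which spectra the curtain handles.

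## 1 Introduction

In Bayesian persuasion, a sender commits to a signal about an uncertain state and a receiver acts on the resulting posterior (Kamenica and Gentzkow, 2011). The best understood case is the one in which only the posterior mean matters. The sender can then induce exactly the mean-preserving contractions of the prior, so a problem about distributions of beliefs becomes a problem about distributions on the line.

A cautious receiver uses a different summary. A supervisor may judge a bank by its Conditional Value-at-Risk (CVaR), and an investor may value a project by a distorted expectation or a shortfall risk measure. Chen (2026) shows that finite-state CVaR persuasion is a linear program indexed by actions and active facets. That method needs a short list of facets, which smooth risk measures and continuous states do not provide. It also leaves a more basic question: which distributions of the receiver's assessment can information produce, and which signals produce them?

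Kolotilin and Wolitzky (2024, Section 5) raise this question for statistics that interpolate between the median and the mean. In their gerrymandering application, it asks which seat-share curves are attainable under both aggregate and individual uncertainty.

**Our contributions.** The first result is an interval principle (Theorem 1). For every continuous monotone statistic, a distribution that lies between two implementable distributions in first-order stochastic dominance is itself implementable. It therefore suffices to ask separately whether the sender can make assessments high enough and low enough.

The main result concerns the first of these questions (Theorem 2). Serve the target assessments from lowest to highest, each time pooling the nearest unused state below the target with the nearest unused state above it. We call the outcome a curtain. For mixture-averse statistics, four exchange inequalities are necessary and sufficient for this rule to succeed whenever any signal does. The prior and the target distribution are arbitrary. With $m$ states and $n$ targets, the rule takes at most $m+n$ steps.

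Two characterizations follow. For the statistics of Kolotilin and Wolitzky with log-concave noise, a distribution is implementable exactly when the curtain and its mirror image both succeed (Theorem 3). For spectral risk measures, the second question has a closed-form answer, and two convexity conditions on the probability weighting determine when the curtain answers the first (Theorem 4). Whenever the exchange inequalities hold, a sender who prefers high assessments has an optimal curtain signal.

### 1.1 Related Work

The characterization for means goes back to Blackwell (1953) and Strassen (1965); see Gentzkow and Kamenica (2016) and Kolotilin (2018). Quantiles are treated by Benoît and Dubra (2011), Yang and Zentefis (2024), and Kolotilin and Wolitzky (2024).

Anunrojwong, Iyer, and Lingenbrink (2024) study persuasion of risk-conscious receivers. Our Lemma 2 is a version of their reduction to posteriors with at most two states. The closest structural work is Kolotilin, Corrao, and Wolitzky (2023); see also Kolotilin and Wolitzky (2020). When the receiver's action solves a smooth first-order condition, they give conditions under which optimal signals are pairwise and single-dipped. For such receivers, the shape in our Corollary 1(a) is essentially theirs. Our results describe the whole implementable set, and they include rank-dependent receivers, whose indifference sets are not hyperplanes.

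For the mean, the curtain is the left-curtain coupling of Beiglböck and Juillet (2016), from which we take the name. Nutz and Stebegg (2018) construct versions for unequal means. Characterizing a greedy rule by exchange inequalities is an idea due to Hoffman (1963) for the transportation problem. Here each message combines two states and a target, in proportions that depend nonlinearly on all three.

## 2 The One-Dimensional Risk-Conscious Persuasion Model

### 2.1 States, Signals, and Assessments

The state lies in $[0,1]$. Let $\Delta$ be the set of probability measures on $[0,1]$, with the weak topology. Write $\le_{\rm st}$ for first-order stochastic dominance and $Q_\mu$ for the quantile function of $\mu$. Given a prior $F\in\Delta$, a signaling scheme is a distribution $\pi$ over posteriors with $\int\mu\,d\pi=F$.

**Definition 1 (Statistics and Implementability).** A *statistic* is a continuous map $\rho:\Delta\to[0,1]$ that is nondecreasing for $\le_{\rm st}$ and satisfies $\rho(\delta_x)=x$. A distribution $H\in\Delta$ is *implementable from $F$* if $\rho(\mu)$ has law $H$ under some signaling scheme.

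The sender's payoff is $v(\rho(\mu))$ for an upper semicontinuous function $v$. For example, suppose the receiver compares a risky project with a safe option of value $c$, and the sender wants the project approved. Then $v=\mathbf 1_{[c,1]}$. If $c$ is private and independent of the state, $v$ is its distribution function. The sender maximizes $\int v\,dH$ over the implementable set, which is convex and compact.

### 2.2 Two Families of Risk Preferences

A *spectral statistic* (Acerbi, 2002) is given by a nonincreasing probability density $\varphi$ on $(0,1)$:

$$
\rho(\mu)=\int_0^1\varphi(u)Q_\mu(u)\,du=\int_0^1W\big(\mu((z,1])\big)\,dz,
\qquad W(t)=\int_{1-t}^1\varphi .
$$

The weighting $W$ is convex, so $\rho$ is convex in $\mu$. Reward-side CVaR at level $r$ has $W(t)=(t-1+r)^+/r$. The expected minimum of $k$ independent draws, which is the MINVAR measure of Cherny and Madan (2009), has $W(t)=t^k$.

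An *implicit statistic* is the unique root $c=\rho(\mu)$ of

$$
\int U(\omega,c)\,d\mu(\omega)=0 .
$$

Here $U$ is continuous, strictly increasing in $\omega$, strictly decreasing in $c$, and zero on the diagonal. Shortfall risk measures and monotone M-estimators are examples. So is the gerrymandering statistic $U(\omega,c)=G(\omega-c)-\tfrac12$, where $G$ is the distribution function of individual noise with median zero. With logistic noise, it moves from the median to the mean as the noise grows.

### 2.3 Failure of Integral Orders

For the mean, $H$ is implementable exactly when $\int f\,dH\le\int f\,dF$ for all convex $f$. Changing the class of test functions cannot extend this description beyond expected utility.

**Proposition 1.** Suppose $t\mapsto\rho((1-t)\delta_0+t\delta_1)$ is strictly increasing, with inverse $u$. Suppose there is a class of functions $\Phi$ such that, for all $F$ and $H$, implementability is equivalent to $\int f\,dH\le\int f\,dF$ for all $f\in\Phi$. Then $\rho(H)=u^{-1}(\int u\,dH)$ for every $H$.

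*Proof.* The hypothesis makes implementability transitive. Any $H$ is implementable from the prior on $\{0,1\}$ with mean $\int u\,dH$, and $\delta_{\rho(H)}$ is implementable from $H$. Hence $\delta_{\rho(H)}$ is implementable from the two-point prior. Almost every posterior of the implementing scheme has mean $u(\rho(H))$, so $u(\rho(H))=\int u\,dH$. ∎

This is the associativity argument behind the classical characterization of quasi-arithmetic means (Hardy, Littlewood, and Pólya, 1952). It leads us to look for a constructive description.

## 3 The Interval Principle

The one-sided problem is most convenient for measures of arbitrary mass. We view $F$ as a supply of states and $H$ as a demand for target assessments.

**Definition 2 (Covering).** Let $F,H$ be finite measures on $[0,1]$. We say that $F$ *covers* $H$, and write $F\succeq H$, if some finite measure $\gamma$ on $\{(\mu,c):\rho(\mu)\ge c\}$ has $c$-marginal $H$ and satisfies $\int\mu\,d\gamma\le F$.

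For probability measures, $F\succeq H$ says that $H\le_{\rm st}H_2$ for some implementable $H_2$.

The opposite relation is obtained by reflection. Let $\check\mu$ be the image of $\mu$ under $\omega\mapsto1-\omega$, and put $\check\rho(\mu)=1-\rho(\check\mu)$. Then $H$ dominates an implementable distribution exactly when $\check F$ covers $\check H$ for $\check\rho$.

**Lemma 1 (Stability of Covering).** The set of pairs with $F\succeq H$ is a weakly closed convex cone. Covering is preserved if $F$ is replaced by a measure whose tails $F([z,1])$ are all weakly larger, or $H$ by a measure whose tails are all weakly smaller.

**Theorem 1 (Interval Principle).** Let $\rho$ be any statistic and let $F,H\in\Delta$. Then $H$ is implementable from $F$ if and only if $H_1\le_{\rm st}H\le_{\rm st}H_2$ for some implementable $H_1,H_2$. Equivalently, $F$ covers $H$ for $\rho$, and $\check F$ covers $\check H$ for $\check\rho$.

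Proofs in Appendix B.

The theorem assumes no convexity of $\rho$, and the two bounding schemes may be unrelated to each other.

## 4 The Greedy Boundary: Curtains and Exchange Inequalities

### 4.1 Pairwise Messages

Throughout this section we impose the following condition. Both families of Section 2.2 satisfy it.

**Assumption 1 (Regular Mixture Aversion).** Each set $\{\mu:\rho(\mu)<c\}$ is convex. For $x<c\le y$, there is a unique $\beta=\beta(x,c,y)$ with $\rho(\beta\delta_x+(1-\beta)\delta_y)=c$.

Write $\alpha=1-\beta$ and $R=\beta/\alpha$. Thus $R(x,c,y)$ is the mass of the low state that one unit of the high state can carry at target $c$. The function $\beta$ is continuous, nondecreasing in $x$ and $y$, and nonincreasing in $c$. It is less than one, and it vanishes exactly when $c=y$.

**Lemma 2 (Pair Decomposition).** A finitely supported $\mu$ with $\rho(\mu)\ge c$ is a mixture of point masses $\delta_y$ with $y\ge c$ and of posteriors $\beta(x,c,y)\delta_x+\alpha(x,c,y)\delta_y$ with $x<c<y$.

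Proof in Appendix B.

A *message* is a triple $(x,c,y)$ with target $c$, of one of three kinds:

- A *pair* has $0\le x<c\le y$ and posterior $\beta(x,c,y)\delta_x+\alpha(x,c,y)\delta_y$.
- An *exact disclosure* has $x=c=y$ and posterior $\delta_c$.
- A *slack disclosure* has $x=-1$, $c\le y$, and posterior $\delta_y$. The value $-1$ records that no lower state is available.

### 4.2 The Curtain Construction

For finitely supported $F$ and $H$, the *greedy rule* repeats three steps.

1. Let $c$ be the lowest remaining target and $y$ the lowest remaining state with $y\ge c$. Stop if either does not exist.
2. If $y=c$, set $x=c$. Otherwise let $x$ be the highest remaining state below $c$, or $-1$ if there is none.
3. Use the *greedy message* $(x,c,y)$ until its target or one of its states is exhausted.

The next definition extends the rule to arbitrary measures. A finite measure $\gamma$ on messages consumes the integral $F_\gamma$ of its posteriors and serves its $c$-marginal $H_\gamma$.

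**Definition 3 (Curtain).** The measure $\gamma$ is a *curtain* for $(F,H)$ if the residuals $F'=F-F_\gamma$ and $H'=H-H_\gamma$ are nonnegative, and $\gamma$ is concentrated on a set $\Gamma$ with two properties.

- **(C1)** If $(x,c,y),(x',c',y')\in\Gamma$ and either $c<c'$ or $y<y'$, then $y\le y'$ and $x'\notin(x,y)$.
- **(C2)** If $(x,c,y)\in\Gamma$, then $F'((x,y))=0$ and $H'([0,c))=0$.

The curtain is *maximal* if $F'([c,1])=0$ for $H'$-almost every $c$. It is *complete* if $H'=0$.

By (C1), pooled intervals are nested or disjoint, and an outer pair has a weakly higher target than an inner one.

**Proposition 2 (Existence).** Every pair of finite measures has a maximal curtain. For finite supports, the greedy rule produces one.

Proof in Appendix E.

### 4.3 When the Curtain Is Exact

Consider the following conditions, for all $x<s<y$ in $[0,1]$.

- **(E1)** For fixed $c>s$, the ratio $R(x,c,y)/R(s,c,y)$ is nondecreasing in $y>c$.
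- **(E2)** The ratio $\alpha(x,c,y)/\alpha(x,c,s)$ is nonincreasing in $c\in(x,s]$.
- **(E3)** The ratio $\lambda(c)=\beta(x,c,y)/\beta(s,c,y)$ is nondecreasing in $c\in(s,y)$.
- **(E4)** For $s<c<y<c'<y'$,

$$
\frac1{\beta(s,c',y')}\ \ge\ \frac{\lambda(c)}{\beta(x,c',y')}+\frac{1-\lambda(c)}{\beta(y,c',y')} .
$$

Condition (E1) favors nested pairs over crossing pairs. Conditions (E2) and (E3) assign the more distant state to the higher target. Condition (E4) lets a higher message absorb the spread that a lower message releases when it narrows.

**Theorem 2 (Curtain Theorem).** Under Assumption 1, the following are equivalent.

1. Conditions (E1)–(E4) hold.
2. For all finite measures $F,H$ and every maximal curtain $\gamma$ for $(F,H)$, we have $F\succeq H$ if and only if $\gamma$ is complete.
3. The greedy rule serves all of $H$ whenever $F,H\in\Delta$ are finitely supported and $F\succeq H$.

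Proof in Appendices C and D.

Under (E1)–(E4), one maximal curtain settles the question, however it was found. If it is complete, it is the required signal. If it is incomplete, no signal reaches the targets.

## 5 Implementable Distributions and Optimal Signals

### 5.1 Statistics between the Median and the Mean

**Theorem 3 (Implicit Statistics).** Let $\rho$ be implicit, and suppose $U(\cdot,c')$ is a convex transformation of $U(\cdot,c)$ whenever $c<c'$. Then $\rho$ and $\check\rho$ satisfy (E1)–(E4).

Consequently, for $F,H\in\Delta$, take any maximal curtain for $(F,H)$ under $\rho$ and any maximal curtain for $(\check F,\check H)$ under $\check\rho$. Then $H$ is implementable from $F$ if and only if both are complete.

The hypothesis holds for $U(\omega,c)=G(\omega-c)-G(0)$ whenever $G'$ is positive and log-concave.

Proof in Appendix F.

In the gerrymandering model, $F$ is the distribution of voters and a posterior is a district. A party wins district $\mu$ when the aggregate shock is at most $\rho(\mu)$, so its seat share at shock $z$ is $H([z,1])$. Theorem 3 therefore characterizes the attainable seat-share curves for every electorate and every positive log-concave noise density, including the normal and the logistic.

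### 5.2 Spectral Risk Measures

For a bounded function $\kappa\ge0$ on $(0,1)$, let $(\kappa\otimes\varphi)^*$ be the nonincreasing function on $(0,1)$ that has the same distribution as $\kappa(u)\varphi(u')$ on the unit square.

**Theorem 4 (Spectral Statistics).** Let $\rho$ be spectral.

(a) A distribution $H$ is implementable from $F$ if and only if $F\succeq H$ and

$$
\int_0^1\kappa\,Q_H\ \ge\ \int_0^1(\kappa\otimes\varphi)^*\,Q_F
\quad\text{for all bounded nonincreasing }\kappa\ge0. \tag{1}
$$

(b) The equivalent statements of Theorem 2 hold if and only if, on $\{t<1:W(t)>0\}$,

- **(S1)** $\log W(t)$ is a concave function of $\log t$, and
- **(S2)** $W(t)/(1-W(t))$ is a convex function of $t/(1-t)$.

(c) Both conditions hold for $W(t)=\big((t-1+r)^+/r\big)^k$ with $r\in(0,1]$ and real $k\ge1$. Condition (S1) fails for every finite mixture of two or more distinct CVaR levels. It also fails for every nonconstant $\varphi$ that is bounded away from zero.

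Proof in Appendix G.

This boundary differs from the polyhedral one in Chen (2026). A blend of the mean and CVaR has few facets, but the curtain fails for it. The expected minimum of two draws is not polyhedral, but the curtain is exact. When the curtain fails and supports are finite, Lemma 2 still expresses $F\succeq H$ as a linear program with $O(m^2n)$ variables.

### 5.3 A Curtain Revelation Principle

**Corollary 1.** Suppose Assumption 1 and (E1)–(E4) hold.

(a) If $v$ is nondecreasing, some optimal scheme is a complete curtain whose assessments equal its targets almost surely.

(b) If $v=\mathbf 1_{[c,1]}$, the sender's value is the mass of any maximal curtain for $(F,\delta_c)$.

*Proof.* (a) Among optimal distributions, choose $H$ with the largest mean. Proposition 2 and Theorem 2 give a complete curtain for $(F,H)$. It has mass one, so it consumes all of $F$. Its distribution of assessments dominates $H$, is therefore optimal, and cannot have a larger mean. Hence assessments equal targets almost surely.

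(b) The value is the largest $P$ with $F\succeq P\delta_c$. A maximal curtain of mass $P_0$ attains $P_0$. For $P_0<P\le1$, it is also an incomplete maximal curtain for $(F,P\delta_c)$, so $P$ is unattainable. ∎

For example, let $F$ be uniform and let $\rho$ be spectral with (S1) and (S2). Let $t_*$ solve $W(t_*)=1-t_*$, and put $\ell=(1-t_*)/t_*$. The pairs $(c-\ell s,\,c,\,c+s)$ have $\alpha=t_*$, so with weight $ds/t_*$ they consume Lebesgue measure on both sides of $c$. If the low states run out first, disclose the remaining states. This is a maximal curtain, so the optimal approval probability is

$$
\min\{1,\ (1-c)/t_*\}.
$$

The multiplier $1/t_*$ equals $2$ for the mean, $1+r$ for CVaR, and $(1+\sqrt5)/2$ for the expected minimum of two draws.

## 6 Conclusion

For every continuous monotone statistic, implementability reduces to two covering problems. For mixture-averse statistics, four inequalities on two-point lotteries determine whether a single greedy pass solves covering. Together these facts describe the implementable set for log-concave statistics between the median and the mean, and for an exactly delimited class of spectral risk measures.

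## References

Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance* 26.

Anunrojwong, J., K. Iyer, and D. Lingenbrink (2024). Persuading risk-conscious agents: A geometric approach. *Operations Research* 72.

Beiglböck, M., and N. Juillet (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability* 44.

Benoît, J.-P., and J. Dubra (2011). Apparent overconfidence. *Econometrica* 79.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Chen, Y. (2026). Bayesian persuasion with a risk-conscious receiver. arXiv:2605.12094.

Cherny, A., and D. Madan (2009). New measures for performance evaluation. *Review of Financial Studies* 22.

Gentzkow, M., and E. Kamenica (2016). A Rothschild–Stiglitz approach to Bayesian persuasion. *American Economic Review* 106.

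Hardy, G. H., J. E. Littlewood, and G. Pólya (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Hoffman, A. J. (1963). On simple linear programming problems. *Proceedings of Symposia in Pure Mathematics* 7.

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Kolotilin, A. (2018). Optimal information disclosure: A linear programming approach. *Theoretical Economics* 13.

Kolotilin, A., R. Corrao, and A. Wolitzky (2023). Persuasion and matching: Optimal productive transport. arXiv:2311.02889.

Kolotilin, A., and A. Wolitzky (2020). The economics of partisan gerrymandering. Working paper.

Kolotilin, A., and A. Wolitzky (2024). Distributions of posterior quantiles via matching. arXiv:2402.17142.

Nutz, M., and F. Stebegg (2018). Canonical supermartingale couplings. *Annals of Probability* 46.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

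Yang, K. H., and A. K. Zentefis (2024). Monotone function intervals: Theory and applications. *American Economic Review* 114.

## Appendix A. Limitations

The state is one-dimensional, and the sender's payoff depends only on the assessment. The curtain criterion is a construction and generally has no closed form. Theorem 3 does not cover arbitrary noise distributions. When (E1)–(E4) fail, we show only that this particular greedy rule fails; a different construction may still work.

## Appendix B. Proofs of Lemma 1, Theorem 1, and Lemma 2

**Proof of Lemma 1.** Witnessing measures can be added and scaled. They live on a compact set, so a convergent sequence of pairs has a convergent subsequence of witnesses.

If $\tilde F$ has larger tails than $F$, the quantile coupling gives a kernel that moves mass only upward and carries $F$ to a submeasure of $\tilde F$. Apply it to every posterior; no assessment falls. If $\tilde H$ has smaller tails than $H$, it is obtained by moving a submeasure of $H$ downward. Discard the rest and lower the targets accordingly. ∎

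**Proof of Theorem 1.** Necessity is immediate. For sufficiency, note that the priors from which $H$ is implementable form a nonempty compact convex set. By separation, it suffices to find, for each continuous $p$, a prior $\tilde F$ in this set with $\int p\,d\tilde F\le\int p\,dF$.

Let $z$ minimize $p$, and put $a=H((z,1])$. Write $F=F_-+F_+$, where $F_+$ is the highest part of $F$ of mass $a$.

Since $H\le_{\rm st}H_2$, there is a random pair $(\mu,c)$ with $c\sim H$, $\mathbb E\mu=F$, and $\rho(\mu)\ge c$. Restrict it to $\{c>z\}$. The restriction consumes a submeasure of $F$ of mass $a$, which an upward kernel carries to $F_+$. Apply that kernel to its posteriors.

Symmetrically, use $H_1\le_{\rm st}H$ on $\{c\le z\}$ and move the consumed states down to $F_-$. Joining the two parts gives a random pair with $c\sim H$, $\mathbb E\mu=F$, and

$$
\rho(\mu)\ge c\ \text{ if }c>z,\qquad \rho(\mu)\le c\ \text{ if }c\le z .
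$$

In both cases $c$ lies between $\rho(\mu)$ and $\rho(\delta_z)=z$. By continuity, there is a least $t\in[0,1]$ with $\rho((1-t)\mu+t\delta_z)=c$. This $t$ is lower semicontinuous in $(\mu,c)$, hence measurable. The new posteriors implement $H$ from their barycenter $\tilde F$. Since $z$ minimizes $p$, we have $\int p\,d\tilde F\le\int p\,dF$. ∎

**Proof of Lemma 2.** Let $S$ be the compact set of posteriors on $\operatorname{supp}\mu$ with $\rho\ge c$. Suppose $\nu\in S$ has at least three support points, and take a small circle centered at $\nu$ in its face of the simplex. The points of the circle with $\rho<c$ form an open set $O$. By mixture aversion, $O$ is disjoint from its antipodal image.

The circle is connected, so these two open sets do not cover it. Hence some antipodal pair lies in $S$, and $\nu$ is not extreme in $\operatorname{conv}S$. All extreme points therefore lie on edges, where monotonicity identifies them as the stated posteriors. ∎

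## Appendix C. The Exchange Lemma

**Lemma 3 (The Greedy Message Is Safe).** Suppose Assumption 1 and (E1)–(E4) hold. Let $F\succeq H\ne0$ be finitely supported, and let the greedy message have posterior $\hat\mu$ and target $c$. Then $F-t\hat\mu\succeq H-t\delta_c$ for every $t\ge0$ that keeps both measures nonnegative.

*Proof.* It suffices to prove, for every instance, that some $t>0$ works. Indeed, the working values of $t$ form a closed interval. If its right endpoint exhausted no state or target, the residual instance would have the same greedy message, and the interval could be extended.

**Step 1: Prices.** Fix the supports of $F$ and $H$, and call their points states and targets. The covering pairs on these supports form a polyhedral cone. It is generated by the disposal vectors $(\delta_\omega,0)$ and the vectors $(\mu,\delta_{c'})$, where $\mu$ is a posterior from Lemma 2 for the target $c'$.

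It is therefore enough to show that every linear functional that is nonnegative on the cone and zero at $(F,H)$ is also zero at $(\hat\mu,\delta_c)$. Write the functional as $\int p\,dF-\int w\,dH$. Nonnegativity means that

$$
p\ge0,\qquad \int p\,d\mu\ge w(c')\quad\text{whenever }\rho(\mu)\ge c'. \tag{2}
$$

Call a generator *tight* if the functional vanishes on it. The pair $(F,H)$ is a nonnegative combination of tight generators. So every target has a tight posterior, and every state with positive price occurs in one.

The price $p$ is nondecreasing. Otherwise $p(s)>p(s')\ge0$ for some $s<s'$, and replacing $s$ by $s'$ in a tight posterior violates (2). If no state lies below $c$, then $\hat\mu$ is the point mass on a cheapest state, so it is tight. Assume from now on that some state lies below $c$.

For states $x<y$ and real $d\in(x,y]$, define

$$
K_{xy}(d)=\beta(x,d,y)\,p(x)+\alpha(x,d,y)\,p(y).
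$$

This is continuous and nondecreasing in $d$, and lies in $[p(x),p(y)]$. For every real $t$,

$$
K_{xy}(d)-t\ \text{ has the sign of }\ (p(y)-t)-R(x,d,y)\,(t-p(x)). \tag{3}
$$

If $\delta_y$ is tight for $c'$, then so is the pair $(x,c',y)$ for any state $x<c$. Thus every target has a tight pair. Moreover, every state with positive price is either the top $y'$ of a tight pair $(x',c',y')$, or the bottom $x'$ of a tight pair with $c'<y'$.

Choose a tight pair $(x,c,y)$ whose interval is minimal under inclusion, and write $A=K_{xy}$. If $(x,y)$ contains no state, this pair has posterior $\hat\mu$ and we are done. Suppose it contains a state $s$. Then $c<y$, since otherwise $(s,c,c)$ would be tight. We derive a contradiction.

**Step 2: Subintervals stay more expensive.** Let $[x',y']\subsetneq[x,y]$ have states as endpoints. We claim that

$$
A(d)<K_{x'y'}(d)\qquad\text{whenever }d\ge c,\quad x'<d\le y',\quad d<y. \tag{4}
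$$

For $d=c$, this is minimality.

*Case $x'=x$.* The inequality reads

$$
(p(y)-p(x))\,\frac{\alpha(x,d,y)}{\alpha(x,d,y')}<p(y')-p(x).
$$

By (E2), it passes from $c$ to $d$. Taking $d=y'$ gives

$$
A(z)<p(z)\quad\text{for every state }z\in[c,y). \tag{5}
$$

In the remaining cases $x'>x$. There is then some $e\in[c,d]$ with $e>x'$ and $A(e)<K_{x'y'}(e)$. If $x'<c$, take $e=c$. Otherwise take $e$ slightly above $x'$, and use (5), continuity of $A$, and $K_{x'y'}\ge p(x')$.

*Case $x'>x$ and $y'=y$.* The inequality reads

$$
(p(y)-p(x))\,\frac{\beta(x,d,y)}{\beta(x',d,y)}>p(y)-p(x').
$$

By (E3), it passes from $e$ to $d$.

*Case $x'>x$ and $y'<y$.* If $d=y'$, use (5). Assume $d<y'$ and put $t=A(e)$. The first case gives $t<K_{xy'}(e)$. This forces $p(y)>p(x)$, and hence $t>p(x)$. Define auxiliary prices

$$
q(y')=t+R(x,e,y')(t-p(x)),\qquad q(x')=t-\frac{q(y')-t}{R(x',e,y')} .
$$

Let $C$ be the function $K_{xy'}$ computed with prices $p(x),q(y')$. Let $B$ be the function $K_{x'y'}$ computed with prices $q(x'),q(y')$. By (3), $A(e)=C(e)=B(e)=t$. Applying (E2) and (E3) as in the first two cases gives

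$$
t\le A(d)\le C(d)\le B(d).
$$

Since $K_{xy'}(e)>t$, the number $\xi=(p(y')-t)/(q(y')-t)$ exceeds one. Since $K_{x'y'}(e)>t$, we have $p(x')-t>\xi\,(q(x')-t)$. As $\beta(x',d,y')>0$, it follows that

$$
K_{x'y'}(d)-t>\xi\,(B(d)-t)\ge A(d)-t .
$$

This proves (4).

**Step 3: No tight pair can use $s$.** First, $p(s)>0$. Otherwise $p(x)=p(s)=0$. Then $K_{xs}(c)\le A(c)$ if $s\ge c$, and $K_{sy}(c)\le A(c)$ if $s<c$. Both contradict minimality.

So there is a tight pair $(x',c',y')$, with $c'\ge c$, such that either $y'=s$, or $x'=s$ and $c'<y'$. Put $w'=w(c')$. If $[x',y']\subseteq[x,y]$, then (4) gives $A(c')<w'$, contrary to (2). Three cases remain. We suppress the middle argument $c'$ of $R$.

*Case $x'<x$ and $y'=s$.* Put $t=K_{xs}(c')$. Then $t\ge w'$ by (2), and $A(c')<t$ by (4). If $c'=s$, then $t=p(s)=w'$, contrary to (2). Otherwise (3) and (E1) give

$$
p(y)-t<\frac{R(x,y)}{R(x,s)}\,(p(s)-t)\le\eta\,(p(s)-t),
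\qquad \eta=\frac{R(x',y)}{R(x',s)}\ge1 .
$$

Since $\eta\ge1$, the inequality between the outer terms persists when $t$ is lowered to $w'$. Tightness then gives

$$
p(y)-w'<\eta\,(p(s)-w')=R(x',y)\,(w'-p(x')).
$$

By (3), $K_{x'y}(c')<w'$, contrary to (2).

*Case $x'=s$ and $c'<y<y'$.* Put $t=K_{sy}(c')$. Again $t\ge w'$ and $A(c')<t$. By (3) and (E1),

$$
t-p(x)>\frac{R(s,y)}{R(x,y)}\,(t-p(s))\ge\eta\,(t-p(s)),
\qquad \eta=\frac{R(s,y')}{R(x,y')}\ge1 .
$$

Lowering $t$ to $w'$ and using tightness gives

$$
R(x,y')\,(w'-p(x))>R(s,y')\,(w'-p(s))=p(y')-w'.
$$

So $K_{xy'}(c')<w'$, contrary to (2).

*Case $x'=s$ and $y\le c'<y'$.* Choose $d$ with $\max\{s,c\}<d<y$, and let $\lambda=\lambda(d)\in(0,1]$. By (4), $A(d)<K_{sy}(d)$, which says that

$$
p(s)>\lambda p(x)+(1-\lambda)p(y). \tag{6}
$$

For $z\in\{x,s,y\}$, put $M(z)=1/\beta(z,c',y')$, with $M(y)=1$ if $c'=y$. Condition (E4) gives

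$$
M(s)\ge\lambda M(x)+(1-\lambda)M(y).
$$

For $c'=y$, this follows by letting the target decrease to $y$ and using $1/\beta\ge1$.

By (2), $p(y')-p(z)\le(p(y')-w')M(z)$ for these three states, with equality at $z=s$. Also $p(y')\ge w'$. Hence $p(s)\le\lambda p(x)+(1-\lambda)p(y)$, contrary to (6). ∎

## Appendix D. Proof of Theorem 2

**Statement 1 implies statement 2.** A complete curtain witnesses covering. Conversely, suppose $F\succeq H$, and let $\gamma$ be a maximal curtain with residuals $F',H'$. We first show that $F'\succeq H'$.

Draw $n$ independent samples from each nonzero measure among $\gamma,F',H'$, after normalization. Let $\gamma_n,F_n',H_n'$ be the empirical measures, rescaled to the original masses. Almost surely, the samples lie in $\Gamma$, $\operatorname{supp}F'$, and $\operatorname{supp}H'$ respectively. Put

$$
F_n=F_{\gamma_n}+F_n',\qquad H_n=H_{\gamma_n}+H_n'.
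$$

By the Glivenko–Cantelli theorem, the tails of these measures and of their summands converge uniformly, almost surely. The usual proof also applies to $F_{\gamma_n}$, since it needs only monotonicity and the strong law for open and closed tails. Fix such a realization.

Let $\varepsilon_n\to0$ bound the tail errors of $F_n$ and $H_n$. We have $F+\varepsilon_n\delta_1\succeq H+\varepsilon_n\delta_1$, so Lemma 1 gives

$$
F_n+2\varepsilon_n\delta_1\succeq H_n .
$$

Remove the sampled messages from this instance in increasing lexicographic order of $(c,y,-x)$. When $(x,c,y)$ is reached, (C1) and (C2) show that $c$ is the lowest remaining target and that no remaining state lies in $(x,y)$. The states of its own posterior are still present. Its posterior is therefore that of the current greedy message, and Lemma 3 allows its removal.

After all removals, $F_n'+2\varepsilon_n\delta_1\succeq H_n'$. Closedness gives $F'\succeq H'$.

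Suppose $H'\ne0$. By maximality, there is $c_0$ with $F'([c_0,1])=0<H'([c_0,1])$. Almost every posterior in a covering is then concentrated on $[0,c_0)$. Such a posterior is dominated by $b\delta_x+(1-b)\delta_{c_0}$ for some $x<c_0$ and $b>0$. Since $\beta(x,c_0,c_0)=0$, its assessment is less than $c_0$. This contradicts $F'\succeq H'$, so $\gamma$ is complete.

**Statement 2 implies statement 3.** This follows from Proposition 2.

**Statement 3 implies statement 1.** Take finitely many states and targets, and real prices $p$ on the states. For each target, call a posterior from Lemma 2 *cheapest* if it minimizes $\int p\,d\mu$ among those posteriors. Suppose every state occurs in some cheapest posterior, while the greedy posterior for the lowest target is not cheapest.

Let $(F,H)$ be the average of all cheapest posteriors with their targets. Then $F\succeq H$. Every covering consumes all of $F$, so it has the same total cost and uses only posteriors of minimum cost. Hence the greedy rule cannot serve all of $H$.

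It remains to find such prices when a condition fails.

*Failure of (E1).* There are $x<s<c<y<y'$ and $\xi$ with

$$
\frac{R(x,c,y)}{R(s,c,y)}>\xi>\frac{R(x,c,y')}{R(s,c,y')} .
$$

Give $x,s,y,y'$ the prices $-1,\ -\xi,\ R(x,c,y),\ \xi R(s,c,y')$. The pairs $(x,c,y)$ and $(s,c,y')$ cost zero. All other candidates, including the greedy pair $(s,c,y)$, have positive cost.

*Failure of (E2).* There are $x<c<c'\le s<y$ and $\xi\in(0,1)$ such that the ratio in (E2) is below $\xi$ at $c$ and above $\xi$ at $c'$. Give $x,s,y$ the prices $0,\xi,1$. Then $(x,c,y)$ and $(x,c',s)$ are cheapest, and the greedy pair $(x,c,s)$ is not.

*Failure of (E3).* There are $x<s<c<c'<y$ with $\lambda(c)>\xi>\lambda(c')$. Give $x,s,y$ the prices $-1,-\xi,0$. Then $(x,c,y)$ and $(s,c',y)$ are cheapest, and the greedy pair $(s,c,y)$ is not.

*Failure of (E4).* Use the targets $c,c'$. Set $p(y')=0$ and $p(z)=-1/\beta(z,c',y')$ for $z\in\{x,s,y\}$. All three pairs for $c'$ cost $-1$ and are cheapest. The failure of (E4) is inequality (6) with $\lambda=\lambda(c)$. So the greedy pair $(s,c,y)$ costs more than $(x,c,y)$. ∎

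## Appendix E. Proof of Proposition 2

Along a finite greedy run, $c$ and $y$ never decrease. When a message is used, no remaining state lies in $(x,y)$ and no remaining target lies below $c$. This gives (C1) and (C2), and the stopping rule gives maximality.

For general measures, round $F$ up and $H$ down to multiples of $1/n$. Let $\gamma_n$ be the greedy output, viewed as a measure on quadruples $(x,c,y,\mu)$ in a compact space. Pass to a weak limit $\gamma$ along a subsequence. The residuals converge to nonnegative measures $F'=F-F_\gamma$ and $H'=H-H_\gamma$.

Every point of $\operatorname{supp}\gamma$ is a limit of points of $\operatorname{supp}\gamma_n$. Violating (C1) is an open condition, so (C1) holds on $\operatorname{supp}\gamma$. Property (C2) also passes to the limit, because the mass of an open set is lower semicontinuous. By continuity of $\rho$, every support point is a message with its prescribed posterior, except possibly points with $x=c<y$.

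We show that these exceptional points have measure zero. By (C1), those with different targets have disjoint intervals $(c,y)$, so only countably many targets occur. Fix such a target $z$ and $\eta>0$ with $z+\eta\le1$. For $\delta<\eta/2$, consider the open set

$$
O_\delta=\{|x-z|<\delta,\ |c-z|<\delta,\ y>z+\eta\}.
$$

A message of $\gamma_n$ in $O_\delta$ is a pair with $x<c$, so either $c>z$ or $x<z$. Its weight on $x$ is at least $b=\beta(0,z+\eta/2,z+\eta)>0$. For $n>1/\delta$, the directions of rounding give

$$
\gamma_n(O_\delta)\le H((z,z+2\delta))+F((z-2\delta,z))/b .
$$

The same bound holds for $\gamma(O_\delta)$, and it vanishes as $\delta\to0$. A countable union over $z$ and rational $\eta$ proves the claim. Removing the exceptional points from $\operatorname{supp}\gamma$ gives the set $\Gamma$.

Finally, the stopping rule implies that $(F'\otimes H')\{\omega>c\}=0$. Thus $\gamma$ is maximal unless $F'$ and $H'$ share an atom $z$. In that case $F'$ is carried by $[0,z]$ and $H'$ by $[z,1]$. By (C2), every message in $\Gamma$ has $c\le y\le z$. Add the exact disclosure $(z,z,z)$ until one of the two atoms is exhausted. This preserves (C1) and (C2) and gives a maximal curtain. ∎

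## Appendix F. Proof of Theorem 3

For an implicit statistic,

$$
R(x,c,y)=\frac{U(y,c)}{-U(x,c)},\qquad
\frac1{\beta(x,c,y)}=1-\frac{U(x,c)}{U(y,c)} .
$$

The ratio in (E1) does not depend on $y$, so (E1) holds. For $x<s<y$ and any $c$, put

$$
\Lambda(c)=\frac{U(y,c)-U(s,c)}{U(y,c)-U(x,c)} .
$$

Then $U(s,c)=\Lambda(c)U(x,c)+(1-\Lambda(c))U(y,c)$. For $c<c'$, Jensen's inequality gives

$$
U(s,c')\le\Lambda(c)\,U(x,c')+(1-\Lambda(c))\,U(y,c'). \tag{7}
$$

Hence $\Lambda$ is nondecreasing. The ratios in (E2) and (E3) equal $1-\Lambda(c)$ and $\Lambda(c)$, so both conditions hold. The quantity $1/\beta(z,c',y')$ is a decreasing affine function of $U(z,c')$, so (7) gives (E4).

The statistic $\check\rho$ is implicit with kernel $-U(1-\omega,1-c)$. This kernel satisfies the same hypothesis, because $z\mapsto-g^{-1}(-z)$ is convex whenever $g$ is strictly increasing and convex. Theorems 1 and 2 now give the characterization.

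If $G'$ is positive and log-concave, then $G'(\omega-c')/G'(\omega-c)$ is nondecreasing in $\omega$ for $c<c'$. This ratio is the slope of the transformation from $U(\cdot,c)$ to $U(\cdot,c')$, so that transformation is convex. ∎

## Appendix G. Proof of Theorem 4

### G.1 Part (a)

We use the Hardy–Littlewood inequality. If $Z\ge0$ is integrable with nonincreasing rearrangement $Z^*$, and $X$ is bounded, then $\mathbb E[ZX]\ge\int_0^1Z^*Q_X$. Equality holds when $Z$ and $X$ are countermonotone.

By Theorem 1, it suffices to show that (1) holds exactly when $H$ dominates an implementable distribution.

Suppose $H$ dominates one. Couple its random posterior $\mu$ with a uniform variable $Y$ so that $\rho(\mu)\le Q_H(Y)$. Let $V$ be an independent uniform variable. Then $X=Q_\mu(V)$ has law $F$, and

$$
\int\kappa Q_H\ge\mathbb E[\kappa(Y)\rho(\mu)]=\mathbb E[\kappa(Y)\varphi(V)X]\ge\int(\kappa\otimes\varphi)^*Q_F .
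$$

Conversely, assume (1). Rounding $H$ up preserves (1), and the conclusion is closed under weak limits. So we may take $H=\sum_ia_i\delta_{c_i}$ with finite support. Consider the set

$$
\Big\{(z_i):\ z_i\ge\rho(\mu_i)\text{ for all }i,\text{ for some }(\mu_i)\text{ with }\sum_ia_i\mu_i=F\Big\}.
$$

It is closed and upward closed, and it is convex because $\rho$ is convex. If it does not contain $(c_i)$, separation gives numbers $\kappa_i\ge0$ such that every splitting $(\mu_i)$ satisfies

$$
\sum_ia_i\kappa_ic_i<\sum_ia_i\kappa_i\,\rho(\mu_i).
$$

Let $I$ be a random index with law $(a_i)$, independent of a uniform variable $V$. Let $X\sim F$ be countermonotone with $\kappa_I\varphi(V)$, and let $\mu_i$ be the law of $X$ given $I=i$. Write $\kappa$ for the nonincreasing rearrangement of $\kappa_I$. Then

$$
\sum_ia_i\kappa_i\rho(\mu_i)\le\mathbb E[\kappa_I\varphi(V)X]
=\int(\kappa\otimes\varphi)^*Q_F\le\int\kappa Q_H\le\sum_ia_i\kappa_ic_i .
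$$

The first and last inequalities are Hardy–Littlewood, and the middle one is (1). This contradicts the separation. ∎

### G.2 Part (b)

Let $T$ be the inverse of $W$ on $\{W>0\}$. It is concave and strictly increasing on $(0,1]$, with $T(1)=1$. Define $N(L)=1/(1-T(1-1/L))$ for $L>1$. Then

$$
\alpha(x,c,y)=T\Big(\frac{c-x}{y-x}\Big),\qquad
\frac1{\beta(x,c,y)}=N\Big(\frac{y-x}{y-c}\Big).
$$

Taking inverse functions, (S1) says that $\log T(e^u)$ is convex in $u$, and (S2) says that $N$ is concave. By concavity of $T$,

$$
\frac{N(L)}L=\frac{1-\theta}{1-T(\theta)}\quad\text{is nondecreasing in }\theta=1-\frac1L. \tag{8}
$$

Below, derivatives are one-sided, and the elasticity of a function $f$ is $zf'(z)/f(z)$.

*(E2) is equivalent to (S1).* Condition (E2) says that $T(a\theta)/T(\theta)$ is nonincreasing in $\theta\in(0,1]$ for each $a\in(0,1)$. Thus the continuous function $\log T(e^u)$ has nondecreasing increments, which is convexity.

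*(S1) implies (E1).* Write $1/R=J(o)$, where $o=(c-x)/(y-c)=\theta/(1-\theta)$. The elasticity of $J$ is

$$
\frac{\theta T'(\theta)}{T(\theta)}\cdot\frac{1-\theta}{1-T(\theta)} .
$$

It is nondecreasing by (S1) and (8). The ratio in (E1) is $J(o)/J(ao)$, with $o=(c-s)/(y-c)$ and $a=(c-x)/(c-s)>1$. It is nonincreasing in $o$, hence nondecreasing in $y$.

*(S2) implies (E3).* The elasticity of $N$ is $N'(L)/(N(L)/L)$. It is nonincreasing by (S2) and (8). We have $\lambda(c)=N(L)/N(aL)$, with $L=(y-s)/(y-c)$ and $a=(y-x)/(y-s)>1$. This is nondecreasing in $L$, hence in $c$.

*(S2) implies (E4).* By (8), $\lambda(c)\le\lambda_0:=(y-s)/(y-x)$. The function $M(z)=1/\beta(z,c',y')$ is concave and decreasing on $[0,c')$. Therefore

$$
M(s)\ge\lambda_0M(x)+(1-\lambda_0)M(y)\ge\lambda(c)M(x)+(1-\lambda(c))M(y).
$$

*(S1) and (E4) imply (S2).* The left derivative $T'(1)$ is finite by concavity and positive by (S1). Hence $\lambda(c)\to\lambda_0$ as $c\uparrow y$. In this limit, (E4) says that $z\mapsto N((y'-z)/(y'-c'))$ is concave on $[0,c')$. Taking $c'$ arbitrarily close to $y'$ shows that $N$ is concave on $(1,\infty)$. ∎

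### G.3 Part (c)

Here $T(\theta)=1-r+r\theta^{1/k}$, so $\log T(e^u)$ is convex. Writing $\theta=1-1/L=e^{-2a}$, direct differentiation gives

$$
N'(L)=\frac{T'(\theta)(1-\theta)^2}{(1-T(\theta))^2}
=\frac1{rk}\left(\frac{\sinh a}{\sinh(a/k)}\right)^2 .
$$

Since $z\coth z$ is increasing and $k\ge1$, this expression is nondecreasing in $a$. It is therefore nonincreasing in $L$, which proves (S2).

Condition (S1) says that the elasticity of $W$ is nonincreasing. A finite mixture of distinct CVaR levels has a kink at a point where $W>0$, and the elasticity jumps upward there.

If $\varphi$ is bounded away from zero, then $W'(0)>0$, so the elasticity tends to one as $t\downarrow0$. By convexity it is at least one everywhere. Condition (S1) would then force $W(t)=t$, so that $\varphi$ is constant. ∎
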